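# The Price of Unknown Delays in Asynchronous Gradient Descent: Exact Competitive Ratios for the Stepsize Program

Claude

*Autonomous unpublished manuscript*

## Abstract

With exact gradients, a recent analysis of asynchronous gradient descent (AGD) gives an error bound inversely proportional to the sum of the stepsizes, provided they satisfy certain constraints involving the effective delays. The best feasible stepsizes depend on future delays, and Ringmaster AGD is known to collect at least half of their sum. We determine how far this factor 2 can be improved by rules that do not know the future.

Uniformly over the number of workers, the exact factor of Ringmaster AGD is

$$S=1+\tfrac1{\sqrt2}\arctan\tfrac1{\sqrt2}=1.4352\ldots$$

No deterministic online rule does better, even with a known horizon and any bounded lookahead. Randomization does help. For arrival orders fixed in advance, the optimal randomized ratio is exactly $(1+2S)/3=1.2901\ldots$, attained with one random number and the stepsizes $0$, $1/(3L)$ and $1/L$. We also settle an open monotonicity question on the underlying recurrence. All ratios concern the stepsize program, and hence the certified error bound rather than the observed error.

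## 1 Introduction

A server running AGD must decide how much weight to give each gradient at the moment it arrives. A long step makes progress, but it increases the staleness of every gradient still being computed. A short step leaves room for those gradients, which may arrive too late to be useful.

The paper *Sharper Characterization of the Global Maximizers in Bilinear Programming with Applications to Asynchronous Gradient Descent*, cited below as [GM], expresses this trade-off as a maximization problem over the stepsizes. It proves that every maximizer is extremal. It then shows that Ringmaster AGD, which accepts only gradients computed at the current iterate, is within a factor 2 of the optimum.

Solving that program requires the entire arrival order, whereas Ringmaster AGD needs no knowledge of the future. The gap between them therefore has two possible causes: Ringmaster may be too conservative, or the optimum may be out of reach for every online rule. We measure both exactly.

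### 1.1 Our Contributions

♠ **The Exact Factor of Ringmaster AGD.** With $n$ workers the factor is an explicit number $S_n$, which increases strictly to $S$. This answers the question in footnote 34 of [GM].

♣ **Lower Bounds for All Online Rules.** With sufficiently many workers, deterministic rules cannot improve on $S$, and randomized rules cannot improve on $\rho:=(1+2S)/3$. Both bounds persist on arbitrarily long runs.

♦ **An Optimal Randomized Rule.** We give a rule whose expected total stepsize is at least $1/\rho$ of the optimum on every fixed arrival order. The main technical step bounds the nonconvex optimum by a scheduling problem with batches of one or two gradients.

## 2 Related Works

### 2.1 Stepsizes for Asynchronous Methods

Delay-dependent stepsizes were analyzed by Mishchenko et al. (2022) and Koloskova et al. (2022). Wu et al. (2022) also use the sum of the stepsizes as a figure of merit. Under a different constraint, they bound it in terms of the maximal delay. Rennala SGD (Tyurin & Richtárik, 2023) and Ringmaster ASGD (Maranjyan et al., 2025) have optimal time complexity up to constants.

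The closest work is [GM]. We use its program, its partition of a run into Ringmaster blocks, and the Jensen argument of its Lemma F.3. Its footnote 34 announces the limit of $S_n$ without proof. We know of no earlier improvement of its factor 2, and of no lower bound for online rules in this program.

### 2.2 Online Algorithms

We use competitive analysis (Sleator & Tarjan, 1985) and the averaging principle of Yao (1977). Randomizing a decision to wait is familiar from ski rental and TCP acknowledgment (Karlin et al., 2003). Rounding with one uniform offset is also standard; see Madow (1949) and Buchbinder et al. (2007). Fung et al. (2012) study randomized online interval selection. In our problem, overlapping intervals may both be accepted, subject to a nonlinear constraint.

## 3 The Stepsize Program

### 3.1 The Optimization Problem

Number the gradients, or *jobs*, $1,\dots,K$ in order of arrival. The *start* $s_k$ of job $k$ is the previous arrival from the same worker, or $0$ if there is none. With stepsizes normalized by $L$, AGD is

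$$x^k=x^{k-1}-\frac{\gamma_k}{L}\nabla f(x^{s_k}).$$

An *instance* is a finite list of workers. A *pattern* is any sequence of integers with $0\le s_k<k$. Our upper bounds involving $U$ below hold for all patterns, and our lower bounds use instances.

Job $j$ *covers* job $i$ if $s_j<i<j$. A job is *accepted* if its stepsize is positive. The effective delay $\tilde\delta_j$ is the number of accepted jobs covered by $j$. Program (209) of [GM] is

$$
\mathrm{OPT}:=\sup\Big\{\Gamma=\sum_k\gamma_k:\ \gamma\ge0,\quad \gamma_i\Big(1+2\sum_{j\text{ covers }i}\tilde\delta_j\gamma_j\Big)\le1\ \text{ for all }i\Big\}. \tag{1}
$$

Suppose $\nabla f$ is $L$-Lipschitz and $\Delta=f(x^0)-\inf f<\infty$. Theorem G.13 of [GM], with zero noise, states that every feasible $\gamma\neq0$ satisfies

$$
\frac1\Gamma\sum_k\gamma_k\|\nabla f(x^{k-1})\|^2\le\frac{2L\Delta}{\Gamma}. \tag{2}
$$

An *online rule* chooses $\gamma_k$ irrevocably from the first $k$ arrivals and its own random bits. It must always produce a feasible vector. The instance does not depend on the random bits. Ringmaster AGD is the rule $\gamma_k=\mathbb I\{\tilde\delta_k=0\}$, and we write $\Gamma^R$ for its total.

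### 3.2 Some Key Lemmas

The *mass* of a set of jobs is the sum of their stepsizes. We write $\gamma(u,v]=\sum_{u<k\le v}\gamma_k$.

Deleting a job of stepsize zero, and renumbering, preserves the covering relation among the others. After all such deletions, the effective delays equal the plain delays $\delta_j=j-1-s_j$. We therefore study, for external loads $\ell_i\ge0$,

$$
P(\ell):=\max\Big\{\sum_i\gamma_i:\ 0\le\gamma_i\le \frac1{y_i}\Big\},\qquad y_i=1+\ell_i+2\sum_{j\text{ covers }i}\delta_j\gamma_j. \tag{3}
$$

We call $2\delta_j\gamma_j$ the *load* that $j$ puts on each job it covers. Deleting a job of stepsize zero preserves feasibility in (3), since delays can only decrease.

**Lemma 3.1** (Convexity and Vertices; Proof in Appendix A). *The function $P$ is convex and nonincreasing. Some maximizer has $\gamma_i\in\{0,1/y_i\}$ for every $i$. The same holds for a positively weighted objective.*

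The vertex statement is the triangular case of the extremality result of [GM].

A *clique* is a set of jobs in which each job covers all earlier members. The *staircase* is the instance $[1,2,\dots,N]$, in which every start is $0$. Let $\sigma_N(\ell)$ be the value of (3) on the staircase with the same external load $\ell$ on every job.

The $i$-th member of a clique has delay at least $i-1$. Hence a clique of $N$ jobs, each receiving load at least $\ell$ from outside the clique, has mass at most $\sigma_N(\ell)$.

**Lemma 3.2** (Loaded Staircases; Proof in Appendix A). *If $D:=(1+\ell)^2-2N+\frac12>0$, then*

$$\sigma_N(\ell)\le\tfrac1{\sqrt2}\arctan\big(N\sqrt{2/D}\big).$$

Define $T_0=0$ and

$$T_i(y)=\frac1y+T_{i-1}\Big(y+\frac{2(i-1)}y\Big),\qquad S_n:=T_n(1).$$

Thus $S_n$ is the mass of the unloaded staircase when all constraints are tight. This is the sequence of Lemma G.23 in [GM], and it begins $1,\ 4/3,\ 187/135$.

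**Lemma 3.3** (Monotonicity; Proof in Appendix A). *The sequence $S_n$ increases strictly to $S$, and $\sigma_n(0)=S_n$. In particular, every clique has mass at most $S$ in (1) and (3).*

## 4 Main Results

### 4.1 The Exact Factor of Ringmaster AGD

**Theorem 4.1.** *Every instance with at most $n$ workers satisfies $\mathrm{OPT}\le S_n\Gamma^R$. Equality holds on the staircase with $n$ workers.*

*Proof.* As in [GM], split the run into blocks, each beginning with a job accepted by Ringmaster and ending just before the next one. Every later job in a block is rejected, so it started before the first job of that block arrived. Each block is therefore a clique whose jobs come from distinct workers. By Lemma 3.3, any feasible vector gives it mass at most $S_n$. On the staircase, $\Gamma^R=1$ and $\mathrm{OPT}=S_n$. ∎

### 4.2 Lower Bounds for Online Rules

**Theorem 4.2** (Proof in Appendix B). *For every $\varepsilon>0$ and integer $w\ge0$, there is a number of workers for which the following holds. Consider any online rule, even one that knows $K$ and sees the next $w$ arrivals.*

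1. *If it is deterministic, there are instances with arbitrarily large $\mathrm{OPT}$ and $\mathrm{OPT}\ge(S-\varepsilon)\Gamma$.*
2. *If it is randomized, there are instances with arbitrarily large $\mathrm{OPT}$ and $\mathrm{OPT}\ge(\rho-\varepsilon)\mathbb E\Gamma$.*

Thus no deterministic choice of delay threshold or stepsize improves on Ringmaster's uniform factor in (1).

### 4.3 A Scheduling Bound on the Optimum

A *batch* is a set of one or two jobs. Batches $B_1,\dots,B_p$ are *serial* if $s_j\ge\max B_i$ for every $j\in B_{i+1}$. Give a single job credit $1$ and a pair credit $S$. Let $U(k)$ be the largest total credit of serial batches drawn from jobs $1,\dots,k$.

**Theorem 4.3** (Batching Bound; Proof in Appendix C). *Every pattern satisfies $\mathrm{OPT}\le U(K)$.*

Long staircases show that the credit $S$ cannot be reduced. The difficulty is that a feasible vector need not split into serial blocks: it can have arbitrarily long chains of overlapping accepted jobs.

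## 5 Application to Asynchronous GD

### 5.1 Presentation of the Method

The server maintains a deterministic clock $\Phi$ and sends its value with each iterate. A random shift of the integers determines which gradients are accepted.

**Algorithm 1: Clocked AGD**

Set $q=3(S-1)/(2S+1)=0.3373\ldots$, $\Phi_0=0$ and $\alpha_0=-\infty$. Draw $\theta$ uniformly from $(0,1)$. When job $k$ arrives:

1. Let $v_k=\Phi_{s_k}$, and let $\tau_k$ be the smallest point of $\theta+\mathbb Z$ exceeding $v_k$.
2. Update
$$\Phi_k=\max\{\Phi_{k-1},\ v_k+1-q,\ \min(v_k,\alpha_{k-1})+1\},\qquad \alpha_k=\max(\alpha_{k-1},v_k).$$
3. Use the stepsize
$$\gamma_k=\begin{cases}0,&\tau_k\le\Phi_{k-1},\\ 1,&\Phi_{k-1}<\tau_k\le\Phi_k,\\ 1/3,&\Phi_k<\tau_k.\end{cases}$$

This takes constant time per arrival and stores one number per worker.

### 5.2 Optimality of Clocked AGD

**Theorem 5.1.** *On every fixed pattern, Algorithm 1 is feasible for (1) for every $\theta$, and*

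$$\mathbb E\Gamma\ge U(K)/\rho\ge\mathrm{OPT}/\rho.$$

*Proof.* The clock is nondecreasing, and

$$\Phi_j\ge\min(v_i,v_j)+1\qquad(i<j). \tag{4}$$

*Feasibility.* Suppose two accepted jobs $i<j$ share a value $\tau$. Since $v_i,v_j\ge\tau-1$, inequality (4) gives $\Phi_j\ge\tau$. Hence $\gamma_j=1$, and every later job with this value is rejected. Also $\Phi_i\le\Phi_{j-1}<\tau$, so $\gamma_i=1/3$.

Now let an accepted job $j$ cover an accepted job $i$. Then $v_j\le\Phi_{i-1}\le\Phi_{j-1}<\tau_j$ and $v_i\le\Phi_{i-1}<\tau_i$. Both $\tau_i$ and $\tau_j$ are thus the first point of $\theta+\mathbb Z$ above $\Phi_{i-1}$. Accepted jobs consequently overlap only in isolated pairs with stepsizes $(1/3,1)$. Such pairs are feasible because $\frac13(1+2)=1$.

*Expected mass.* The point $\tau_k$ is uniform on $(v_k,v_k+1]$, which contains $(\Phi_{k-1},\Phi_k]$. Therefore $\mathbb P(\gamma_k=1)=\Phi_k-\Phi_{k-1}$.

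If $v_k\le\alpha_{k-1}$, then $\Phi_k\ge v_k+1$, so $\gamma_k\ne1/3$. Otherwise $\Phi_k=\max(v_k+1-q,\alpha_{k-1}+1)$, because $\Phi_{k-1}\le\alpha_{k-1}+1$ for $k\ge2$. In both cases $\mathbb P(\gamma_k=1/3)=\min(q,\alpha_k-\alpha_{k-1})$. Hence

$$\mathbb E\Gamma=\Phi_K+\frac13\sum_k\min(q,\alpha_k-\alpha_{k-1}). \tag{5}$$

Take serial batches with $p_1$ singles and $p_2$ pairs, ending at $k_1<k_2<\cdots$, and put $k_0=0$. From $k_{i-1}$ to $k_i$, the clock advances by at least $1-q$ for a single and at least $1$ for a pair. Moreover,

$$\alpha_{k_i}\ge\Phi_{k_{i-1}}\ge\alpha_{k_{i-1}}+1-q\ge\alpha_{k_{i-1}}+q.$$

By subadditivity of $\min(q,\cdot)$, each batch contributes at least $q$ to the sum in (5). Thus

$$\mathbb E\Gamma\ge p_1\Big(1-\frac{2q}3\Big)+p_2\Big(1+\frac q3\Big)=\frac{p_1+Sp_2}{\rho}.$$

Maximize over the batches and apply Theorem 4.3. ∎

Restarts turn the expectation into a guarantee of the form (2).

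**Corollary 5.2.** *For every $\varepsilon>0$, there is an online rule such that, on every fixed instance and under the assumptions of (2), with probability $1-O_\varepsilon(1/\mathrm{OPT})$,*

$$\min_{k<K}\|\nabla f(x^k)\|^2\le(\rho+\varepsilon)\frac{2L\Delta}{\mathrm{OPT}}.$$

*Proof.* Restart Algorithm 1 with an independent $\theta$ whenever its clock reaches $B$, ignoring jobs started before the restart. The restart times are deterministic, and feasibility is preserved.

If there are $\nu$ restarts, (5) gives $\nu B\le\mathbb E\Gamma\le\mathrm{OPT}$. Each restart destroys at most one batch of an optimal serial sequence. Hence $\mathbb E\Gamma\ge(1-S/B)\mathrm{OPT}/\rho$.

The masses between restarts are independent and at most $\frac43(B+3)$, so $\operatorname{Var}\Gamma\le\frac43(B+3)\mathrm{OPT}$. Choose $B$ large, then apply Chebyshev's inequality and (2). ∎

## 6 Conclusion

For program (1), uniformly over the number of workers, the best deterministic ratio is $S$ and the best randomized ratio is $(1+2S)/3$. Ringmaster AGD attains the first, and Clocked AGD attains the second. These constants belong to this program; a different convergence analysis would define a different benchmark. We leave open the best randomized ratio for a fixed number of workers and the case of noisy gradients.

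## A Omitted Proofs of Section 3

### A.1 Proof of Lemma 3.1

Monotonicity is immediate. For convexity, let $\gamma$ be feasible for $\ell=(1-\eta)\ell^0+\eta\ell^1$. We construct, from the last coordinate backwards, vectors $\gamma^0,\gamma^1$ feasible for $\ell^0,\ell^1$ with $\gamma=(1-\eta)\gamma^0+\eta\gamma^1$.

Once the coordinates after $i$ are constructed, $y_i=(1-\eta)y_i^0+\eta y_i^1$. Therefore

$$\gamma_i\le\frac1{y_i}\le\frac{1-\eta}{y_i^0}+\frac\eta{y_i^1}.$$

Choose $\gamma_i^0,\gamma_i^1$ to be a suitable common fraction of $1/y_i^0,1/y_i^1$. This proves convexity for any linear objective.

The last stepsize acts as an external load on the earlier jobs. The optimal value is thus convex in that stepsize, so an endpoint of its range is optimal. Fix this endpoint and repeat. ∎

### A.2 Proof of Lemma 3.2

Take a maximizer from Lemma 3.1. If it has a zero coordinate, delete that job and use induction, since the claimed bound increases with $N$.

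Otherwise $y_N=1+\ell$ and $y_{i-1}=y_i+2(i-1)/y_i$. Squaring and summing gives

$$y_i^2\ge Q-2(i-\tfrac12)^2,\qquad Q=(1+\ell)^2+2(N-\tfrac12)^2=D+2N^2.$$

The function $(Q-2u^2)^{-1/2}$ is convex on $[0,N]$. The midpoint inequality yields

$$\sum_i\frac1{y_i}\le\int_0^N\frac{du}{\sqrt{Q-2u^2}}=\frac1{\sqrt2}\arctan\big(N\sqrt{2/D}\big).\qquad∎$$

### A.3 Proof of Lemma 3.3

We first show that, for $y\ge\sqrt{2i}$,

$$-T_i'(y)\le\frac{i}{y^2+2(i-1)^2}. \tag{6}$$

This is an equality for $i=1$. For $i\ge2$, put $Q=y^2+2(i-1)^2$ and $\tilde y=y+2(i-1)/y$. Then $\tilde y^2+2(i-2)^2\ge Q$, so induction gives

$$-T_i'(y)\le\frac1{y^2}+\Big(1-\frac{2(i-1)}{y^2}\Big)\frac{i-1}Q=\frac iQ.$$

For $N\ge1$, set $z_0=2N+1$ and $z_1=2N+3+2N/(2N+3)$. The recurrence gives

$$S_{N+2}-S_{N+1}=\frac1{2N+3}-\big(T_N(z_0)-T_N(z_1)\big).$$

We have $z_1-z_0=(6N+6)/(2N+3)$ and $z_0z_1>4N^2+10N+1$. Integrating (6) and using $\arctan x\le x$,

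$$T_N(z_0)-T_N(z_1)\le\frac{N(z_1-z_0)}{z_0z_1+2(N-1)^2}<\frac{6N^2+6N}{6N^2+6N+3}\cdot\frac1{2N+3}.$$

Together with $S_2>S_1$, this proves strict monotonicity.

In $S_{N+1}=1+T_N(2N+1)$, the denominators satisfy $y_N=2N+1$ and $y_{i-1}^2=y_i^2+4(i-1)+\epsilon_i$, where $0\le\epsilon_i\le1$. Hence $y_i^2/N^2=6-2(i/N)^2+O(1/N)$ uniformly in $i$. It follows that

$$S_{N+1}\to1+\int_0^1(6-2u^2)^{-1/2}\,du=S.$$

Finally, Lemma 3.1 and deletion give $\sigma_n(0)=\max_{N\le n}S_N=S_n$. ∎

## B Proof of Theorem 4.2

**The instances.** Fix $n\ge2$ and $G\ge1$. There are $G$ groups, each with $n$ primary workers and $n-1+w$ spare workers. The run has $F$ phases, where $G$ divides $F$, and the groups serve the phases in rotation. Within a phase, the arrivals are:

1. all $n$ primary workers;
2. the first primary worker again, whose job is the *probe*;
3. $w$ spare workers;
4. either the other $n-1$ primary workers again (a *long* phase), or the other $n-1$ spare workers (a *short* phase).

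Both types have the same length. Even with lookahead $w$, the rule chooses the probe's stepsize before learning the type.

Call a job *fresh* if its worker has already returned in the same phase, and *stale* otherwise. The stale jobs in any $G$ consecutive phases all started before these phases. They form a clique, so the total stale mass is at most $SF/G$.

The fresh jobs of one phase form a clique and cover no job of an earlier phase. An offline solution that rejects all stale jobs therefore collects $1$ in each short phase and $S_n$ in each long phase. In particular, $\mathrm{OPT}\ge F$.

**Deterministic rules.** Let $x$ be the probe's stepsize. If $x<1/2$, make the phase short. Its fresh mass is then less than $1/S_n$.

If $x\ge1/2$, make it long. The remaining fresh mass $z$ satisfies $x(1+2z)\le1$, so

$$x+z\le x+\frac{1-x}{2x}\le1.$$

In both cases, the fresh mass is at most $1/S_n$ times the offline gain. Hence $\Gamma\le(1/S_n+S/G)\mathrm{OPT}$.

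**Randomized rules.** We claim that a clique with first stepsize $x$ and remaining mass $z$ satisfies

$$x+\tfrac23z\le1. \tag{7}$$

If $x=0$, this follows from $S<3/2$. Otherwise, delete the rejected jobs and maximize the left side over a staircase of $N$ jobs, using Lemma 3.1.

A zero first coordinate has just been handled, and any other zero coordinate reduces $N$. The case $N=1$ is immediate. In the remaining case, the last stepsize is $1$ and all others are at most $1/(2N-1)$. The objective is then at most

$$\frac23+\frac{1+\frac23(N-2)}{2N-1}=1.$$

Make each phase long independently with probability $2/3$. Conditionally on the past and on the rule's random bits, (7) bounds its expected fresh mass by $1$. Averaging also over the instance,

$$\mathbb E\Gamma\le F(1+S/G),\qquad\mathbb E\,\mathrm{OPT}\ge F(1+2S_n)/3.$$

Some fixed instance therefore has ratio at least $(1+2S_n)/(3+3S/G)$.

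For both parts, choose $n$ and $G$ large and then let $F$ grow. ∎

## C Proof of Theorem 4.3

We use $43/30<1.4352<S<3/2$. Appending a batch gives

$$U(s_j)\le U(k)-1\quad(j\le k),\qquad U(\min(s_i,s_j))\le U(k)-S\quad(i<j\le k). \tag{8}$$

Deleting a job cannot increase the credit of any prefix. It thus suffices to prove part (i) below. Part (ii) strengthens the induction by measuring the loss caused by later jobs.

**Proposition C.1.** *For every pattern with $K\ge0$ jobs:*

*(i) $P(0)\le U(K)$.*

*(ii) Let $0\le t\le K$, $m=K-t$ and $V=\max\{U(K),U(t)+\frac12\}$. Let $(\lambda,c)$ be $(1,\frac12)$ or $(\frac23,\frac25)$. If $\ell$ equals $\lambda m$ on $(t,K]$ and zero elsewhere, then $P(\ell)\le V-c$.*

### C.1 Setting Up the Induction

We induct on $K$, the case $K=0$ being trivial. Take a maximizer from Lemma 3.1. If a coordinate is zero, delete that job and apply the induction hypothesis. We may therefore assume that $\gamma_i=1/y_i$ for every $i$.

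**A prefix estimate.** Let $u<K$, and let $J$ be a set of jobs of mass $z$ with $s_j\le u<j$. Suppose $0\le g\le1/2$, $U(u)\le W$, and $U(s_j)\le W-g$ for all $j\in J$. Then

$$\gamma(0,u]\le W-g\min(1,2z). \tag{9}$$

For empty $J$, this is part (i). Otherwise put $v=\max_{j\in J}s_j$. The set $J$ puts load at least $2z(u-v)$ on each job in $(v,u]$. Without that load, the prefix has value at most $W$. With load $u-v$, part (ii) bounds it by $\max\{U(u)-\frac12,U(v)\}\le W-g$. Convexity and monotonicity give (9).

**Notation.** Let $a$ be the latest start, and let $j^*$ be the first job with that start. If $K\ge2$, let $b$ be the latest start among the other jobs. Put $e=\gamma_{j^*}$ and $H=\gamma(a,K]$. The set $(a,K]$ is a clique, and (8) gives

$$H\le S,\qquad U(a)\le U(K)-1,\qquad U(b)\le U(K)-S.$$

If $i-1,i\in(a,K]$ have the same external load, then

$$y_{i-1}=y_i+2\delta_i/y_i,\qquad y_{i-1}^2\ge y_i^2+4\delta_i. \tag{10}$$

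Stepsizes are thus nondecreasing along such a stretch. Suppose the stretch has $k$ jobs and mass $x$, and its $i$-th job has delay at least $d_0+i-1$. By Chebyshev's sum inequality, every job covered by the whole stretch receives from it a load of at least

$$(2d_0+k-1)x. \tag{11}$$

### C.2 Proof of Part (i)

Here $\gamma_K=1$. If $j^*\ne K$, apply (9) with $u=a$, $J=\{K\}$, $W=U(K)-1$ and $g=S-1$. This gives $\gamma(0,a]\le U(K)-S$, and $H\le S$ finishes the proof.

Suppose $j^*=K$, and put $r=K-1-a$. If $r=0$, the total is at most $U(a)+1\le U(K)$.

Otherwise put $m=a-b\ge1$ and $x=H-1\le S-1$. By (11), the jobs in $(b,a]$ receive load at least $\mu m$, where

$$\mu=2x+\frac{r-1}{m}x.$$

Let $p(\mu)$ be the optimal value of the prefix $(0,a]$ under this load. We must show $p(\mu)\le U(K)-1-x$. The induction hypothesis gives

$$p(0)\le U(K)-1,\qquad p(\tfrac23)\le U(K)-S+\tfrac1{10},\qquad p(1)\le U(K)-S.$$

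If $x\le1/3$, use $\mu\ge2x$, convexity on $[0,2/3]$, and $S-\frac1{10}>\frac43$. If $\mu\ge1$, use $x\le S-1$.

It remains to treat $x>1/3$ and $2/3<\mu<1$. Since $y_{K-1}=2r+1$, we have $r\ge2$. We claim that

$$x\le\frac13+\frac{r-1}{4m}. \tag{12}$$

For $r\in\{2,3\}$, put $v=2r+1\le7$. Use (10) and $\frac1{A+B}\le\frac9{16A}+\frac1{16B}$ to obtain

$$x\le\frac1v+\frac{r-1}{v+2m/v}\le\frac1v+\frac{9(r-1)}{16v}+\frac{r-1}{4m}.$$

The first two terms on the right sum to $5/16$ or $17/56$, proving (12).

For $r\ge4$, inequality (10) gives $x\le\sum_{j=0}^{r-1}((2r+1)^2+4jm)^{-1/2}$. The summand is convex in $j$. Bounding it by its chord and applying AM–GM,

$$x\le\frac r{2(2r+1)}+\frac r{4\sqrt{(r-1)m}}\le\frac r{2(2r+1)}+\frac{r^2}{16(r-1)^2}+\frac{r-1}{4m}.$$

The first two terms on the right sum to $1/3$ for $r=4$. Their sum is at most $\frac7{30}+\frac{25}{256}<\frac13$ for $5\le r\le7$, and at most $\frac14+\frac4{49}<\frac13$ for $r\ge8$. This proves (12).

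By (12) and $x>1/3$, we have $\mu\ge\frac{10}3x-\frac49$. Convexity on $[2/3,1]$ now gives

$$p(\mu)\le U(K)-S+\tfrac3{10}(1-\mu)\le U(K)-S+\tfrac{13}{30}-x\le U(K)-1-x.$$

### C.3 Proof of Part (ii)

The case $m=0$ follows from part (i). Let $m\ge1$ and $h=\gamma(t,K]$.

Lemma 3.2 gives, for every $N$,

$$\sigma_N(\lambda N)\le\bar h:=\begin{cases}0.676,&\lambda=1,\\0.824,&\lambda=2/3.\end{cases} \tag{13}$$

Indeed, $D\ge N^2$ in the first case, and $D=\frac{10}{27}N^2+\frac2{27}(N-\frac92)^2$ in the second.

**Step 1: cutting at $t$.** Suppose $a\le t$ and $h\le1-c$. Apply (9) with $u=t$, $J=(t,K]$, $W=V-\frac12$ and $g=\frac12$. The total is at most

$$h+V-\tfrac12-\min(h,\tfrac12)\le V-c.$$

This covers $m=1$, where $h=1/(1+\lambda)=1-c$. From now on, $m\ge2$.

**Step 2: cutting at $a$.** Suppose $H\le S-c$. If $j^*\le t$, then $U(a)\le U(t)-1\le V-\frac32$, which suffices.

Otherwise $e\le1/(1+2\lambda)\le3/7$. Apply (9) with $u=a$, $J=(a,K]\setminus\{j^*\}$, $W=V-1$ and $g=S-1$. The total is at most

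$$V-1+H-(S-1)\min\{1,2(H-e)\}.$$

If $H-e\ge1/2$, this is at most $V-c$. If $H-e<1/2$, it is at most $V+e+\frac12-S\le V-\frac12\le V-c$.

When $a\ge t$, inequality (13) gives $H\le\bar h<S-c$, so this step applies. We are left with

$$a<t,\qquad1-c<h\le\bar h,\qquad H>S-c. \tag{14}$$

**Step 3: a deeper cut.** Set $u=a$ if $j^*\le t$, and $u=b$ otherwise. Then $U(u)\le V-S$, and every job in $(u,t]$ starts at or before $u$.

Let $j'$ have the latest start in $(u,t]$. By (8), every other job $j$ in this set satisfies $U(s_j)\le V-S-\frac12$. If $j'\le a$, the same holds for $j'$, since $U(s_{j'})\le U(a)-1\le V-2$. If $j'>a$, then $\gamma_{j'}\le\gamma_t$.

We can therefore apply (9) with $W=V-S$, $g=\frac12$ and a set of mass at least $\gamma(u,t]-\gamma_t$. Writing $Z=\gamma(u,K]$, we obtain

$$\gamma(0,K]\le V-S+\max\{h+\gamma_t,\ Z-\tfrac12\}.$$

It remains to prove

$$h+\gamma_t\le S-c,\qquad Z\le S+\tfrac12-c. \tag{15}$$

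**Step 4: the first inequality in (15).** By (11), $\gamma_t\le1/(1+(m+1)h)$. The function $h+1/(1+(m+1)h)$ is increasing for $h\ge1/2$.

For $m\ge4$, use $h\le\bar h$. For $m=3$, inequality (10) gives

$$h\le\tfrac14+\tfrac1{\sqrt{28}}+\tfrac16\quad(\lambda=1),\qquad h\le\tfrac13+\tfrac1{\sqrt{21}}+\tfrac1{\sqrt{29}}\quad(\lambda=\tfrac23).$$

For $m=2$, we have $\gamma_K=1/3$ and $\gamma_{K-1}\le3/13$ when $\lambda=1$. We have $\gamma_K=3/7$ and $\gamma_{K-1}\le21/85$ when $\lambda=2/3$. Here use $\gamma_t\le1/(1+4\gamma_K+2\gamma_{K-1})$; the resulting bound on $h+\gamma_t$ increases with $\gamma_{K-1}$.

This gives the following upper bounds on $h+\gamma_t$, all below $S-c$.

| $\lambda$ | $m=2$ | $m=3$ | $m\ge4$ | $S-c$ exceeds |
|---|---|---|---|---|
| $1$ | $0.922$ | $0.899$ | $0.905$ | $0.935$ |
| $2/3$ | $0.988$ | $0.992$ | $1.020$ | $1.035$ |

**Step 5: the second inequality in (15).** If $u=a$, then $Z=H\le S$. Assume henceforth that $j^*>t$ and $u=b<a$.

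*Case A: $m\ge3$ or $j^*\ne K$.* For $m\ge3$, we have $e\le1/(1+3\lambda)$. For $m=2$, we have $e=\gamma_{K-1}$, which was bounded in Step 4. In both cases $e\le\frac34-c$. Thus $z:=h-e>1/4$.

Put $N=t-b$. Each job $t+i\ne j^*$ has delay at least $N+i-1$, and at least half of the mass $z$ lies on jobs with $i\ge2$. The clique $(b,t]$ therefore receives load at least $(2N+1)z$. Hence

$$Z\le e+z+\sigma_N((2N+1)z).$$

At $z=1/4$, the quantity $D$ in Lemma 3.2 is $N^2/4-3N/4+33/16\ge N^2/6$, so $\sigma_N((2N+1)/4)<0.913$. At $z=1/2$, inequality (13) bounds the last term by $0.676$.

Convexity gives $Z\le\frac34-c+1.176<S+\frac12-c$ for $1/4\le z\le1/2$. For $z\ge1/2$, we have $Z\le\bar h+0.676<S+\frac12-c$.

*Case B: $m=2$ and $j^*=K$.* Put

$$m_1=t-a,\quad m_2=a-b,\quad h'=\gamma(a,t],\quad h''=\gamma(b,a],\quad d=h-(1-c).$$

Both $m_1$ and $m_2$ are positive. By (14), $d>0$ and $d+h'>S-1$. We must prove $d+h'+h''\le S-\frac12$.

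Here $e\in\{1/3,3/7\}$ and

$$\gamma_{K-1}=\frac1{1/e+2(m_1+1)e}.$$

The condition $d>0$ forces $\gamma_{K-1}>1/6$, and hence $m_1\le3$. For $m_1=1,2,3$, this formula gives $d\le0.076,\ 0.034,\ 0.010$, respectively.

The loads from the last two jobs give $y_t\ge\frac53+m_1+\frac{m_2}3$. Job $a+i$ has delay at least $m_2+i-1$, so (10) bounds $h'$. The loads from job $K-1$ and from $(a,t]$ give, by (11),

$$h''\le\frac{m_2}{1+(m_1+m_2)/3+(2m_2+m_1-1)h'}. \tag{16}$$

The six possibilities are as follows.

| $m_1$ | $m_2$ | Upper bound on $h'$ | Consequence |
|---|---|---|---|
| $1$ | $\ge1$ | $1/3$ | $d+h'<0.42$ |
| $2$ | $\ge3$ | $3/14+3/\sqrt{340}<0.378$ | $d+h'<0.42$ |
| $3$ | $\ge4$ | $1/6+1/\sqrt{60}+1/\sqrt{80}<0.408$ | $d+h'<0.42$ |
| $2$ | $\le2$ | $1/4+1/\sqrt{24}<0.455$ | $d+h'+h''<0.924$ |
| $3$ | $\le2$ | $1/5+1/\sqrt{37}+1/\sqrt{45}<0.514$ | $d+h'+h''<0.873$ |
| $3$ | $3$ | $3/17+3/\sqrt{469}+3/\sqrt{613}<0.437$ | $d+h'+h''<0.910$ |

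The first three rows contradict $d+h'>S-1$. In the last three, we substituted the largest allowed $m_2$ and $h'$ into (16). This is valid because its right side increases with $m_2$, and its sum with $h'$ increases for $h'\ge1/4$. The latter condition holds since $h'>S-1-d$.

All three remaining bounds are below $S-\frac12$. This proves (15), Proposition C.1 and Theorem 4.3. ∎
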